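\documentclass[twoside]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\algo}{\textsc{RankCover}\xspace}
\newcommand{\Dense}{\textnormal{\textsc{Dense}}}
\newcommand{\Spread}{\textnormal{\textsc{Spread}}}
\newcommand{\Stable}{\textnormal{\textsc{Stable}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{top}}

\title{Clustering from Comparisons Alone with the Optimal Number of Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study clustering of $n$ points in an unknown metric space, where each point ranks the others by distance and no distance is ever observed. To compete with the best $k$ centers, an algorithm must then open more than $k$. \citet{burkhardt} asked how many centers are needed for a constant-factor approximation. They proved an upper bound of $O(\log n)^{k-1+o(1)}$ and conjectured that a $k$-th power of $\log n$ is necessary. We answer the question and disprove the conjecture. For $k$-median, $k$-means and every other fixed power of the distance, the number of centers needed for approximation factor $\alpha>1$ is
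\[
\Theta\big(2^k\,(1+\log_\alpha(n/2^k))\big)
\]
whenever $k\ge2$ and $n\ge 2^k\max\{2,(\alpha-1)^{-3}\}$. In particular, factor $1+\varepsilon$ is achievable without any distances. The upper bound comes from \algo, a deterministic polynomial-time algorithm that also tolerates misspecified comparisons. The lower bound holds for randomized algorithms.
\end{abstract}

\section{Introduction}

Center-based clustering looks for $k$ representatives such that the data points are close to their nearest representative. Objectives such as $k$-median and $k$-means are defined through numerical distances, which are often unavailable. An annotator can say which of two images is more similar to a third, but can rarely say by how much. A member of a community can rank the other members as possible delegates without scoring them. In both cases we learn the order in which each point sees the others. The ratio between the cost of a solution computed from these rankings and the optimal cost is called its \emph{distortion}.

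With exactly $k\ge2$ centers, rankings do not suffice for constant distortion \citep{burkhardt,pulyassary}. One remedy is to pay for some distances. The other is to open more centers while still competing with the best $k$, which is the natural option when distances cannot be measured at all. \citet[Question~1.2]{burkhardt} asked for the smallest number of centers with which an algorithm that sees only rankings can achieve constant distortion. They showed that the answer is $\Theta(2^k)$ for $k$-center and $\Theta(\log n)$ for $2$-median. For $k$-median with larger $k$, they gave a randomized algorithm with $O(\log n)^{k-1+o(1)}$ centers and a lower bound of $\Omega(2^k\log n+(2^{\log^*n})^{k-1})$. In their Section~5 they conjectured that the true lower bound is $(\log n)^k$. We show that a single logarithm is enough for every $k$.

\textbf{Related Work.} Much of the later work takes the first remedy and bounds the number of distance queries needed in addition to rankings \citep{pulyassary,gadekar}. Another line of work uses \emph{quadruplet} comparisons, which compare the lengths of two arbitrary pairs \citep{galhotra}. In that model $O(k\,\mathrm{polylog}\,n)$ centers give a constant-factor approximation, even with noise \citep{raychaudhury}. Quadruplets reveal how scales in distant parts of the space relate to each other, and rankings do not. The $2^k$ lower bound shows that these algorithms cannot be carried over to our setting.

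We use two tools from social choice. The first is the approximately stable committee of \citet{jiang}, which builds on the stable lotteries of \citet{cheng}. \citet{peters} relates committees of this kind to distortion against the best \emph{single} center. The second is the expanding approvals rule of \citet{aziz}, which was analyzed in metric spaces by \citet{kalayci} and \citet{kellerhals}. Both tools protect groups that form a sizable fraction of the population. This does not control the clustering cost, which can be dominated by a very small, remote group.

\textbf{Our Contributions.} We give an algorithm, \algo, and a matching lower bound.
\begin{itemize}
\item With exact comparisons, \algo achieves constant distortion with $O(2^k\log(n/2^k))$ centers. This answers the question of \citet{burkhardt} and disproves their conjecture. The algorithm is deterministic, and one output works for all monotone symmetric norms at once.
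\item We determine the trade-off between the number of centers and the distortion. For $k$-median and $k$-means, distortion $\alpha$ takes $\Theta(2^k(1+\log_\alpha(n/2^k)))$ centers. Hence distortion $1+\varepsilon$ takes $\Theta(2^k\varepsilon^{-1}\log(n/2^k))$ centers for $\varepsilon\le 1$.
\item If comparisons can be wrong whenever two distances are within a factor $\kappa$, the same algorithm achieves distortion arbitrarily close to $\kappa$. The dependence of the number of centers on $k$ and $n$ is unchanged.
\end{itemize}

\section{Background and Problem Setup}

Let $(X,d)$ be a metric space with $n$ points. We write $d(x,S)=\min_{s\in S}d(x,s)$ and $B(o,R)=\{x\in X:d(x,o)\le R\}$. Logarithms are natural unless a base is given.

\textbf{Rankings.} Each $x\in X$ has a strict ranking $\prec_x$ of $X$. When $y\prec_x y'$ we say that $x$ \emph{prefers} $y$ to $y'$. We write $y\prec_x S$ if $x$ prefers $y$ to every member of $S$, and $\Top_r(x)$ for the first $r$ points in the ranking of $x$. Given $Z\subseteq X$, the \emph{cell} of $c\in Z$ is the set of points whose most preferred member of $Z$ is $c$. An algorithm sees the rankings and nothing else. They can be obtained by sorting, with $O(n^2\log n)$ triplet comparisons.

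\textbf{Relating rankings to distances.} We measure the quality of the rankings by one parameter.
\begin{assumption}\label{asm}
There is a $\kappa\ge1$ such that $y\preceq_x y'$ implies $d(x,y)\le\kappa\, d(x,y')$ for all $x,y,y'\in X$.
\end{assumption}
There are two cases of interest.
\begin{itemize}
\item Exact comparisons ($\kappa=1$): each point sorts $X$ by distance and breaks ties arbitrarily. This is the model of \citet{burkhardt}.
\item Misspecified comparisons ($\kappa>1$): the rankings come from an imprecise annotator or from a proxy metric. They need not be jointly consistent with any approximation of $d$ that is symmetric.
\end{itemize}

\textbf{Costs and Distortion.} For $z\ge1$ and nonempty $S\subseteq X$, let
\[
\phi_z(S)=\Big(\sum_{x\in X}d(x,S)^z\Big)^{1/z},\qquad \OPT_z=\min_{O\subseteq X,\ |O|=k}\phi_z(O).
\]
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. A set $S$ of any size has \emph{distortion} at most $\alpha$ if $\phi_z(S)\le\alpha\,\OPT_z$. Distortion for any other norm of the vector $(d(x,S))_{x\in X}$ is defined in the same way. We assume throughout that $k\ge2$ and $n\ge2^{k+1}$. For smaller $n$, opening every point already uses only $O(2^k)$ centers.

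\section{Algorithm and Analysis}

Section~\ref{sec:tools} recalls two known subroutines, and Section~\ref{sec:dense} introduces a filter that limits the effect of outliers. We combine them in Section~\ref{sec:algo} and state the guarantees in Section~\ref{sec:theory}. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:compare} explains where the saving over earlier work comes from.

\subsection{Two Known Subroutines}\label{sec:tools}

\textbf{Parallel farthest-first traversal.} The procedure $\Spread(P,s)$ starts with a set $Z$ consisting of one point of $P$, and runs $s$ rounds. In a round, every $c\in Z$ selects the point it ranks last among the points of $P$ in its cell, and all selected points are added to $Z$. This is the zero-query version of the traversal of \citet{gonzalez} given by \citet[Theorem~3.2]{burkhardt}.

\begin{lemma}\label{lem:spread}
The set $Z=\Spread(P,s)$ satisfies $Z\subseteq P$ and $|Z|\le2^s$. If $P$ can be covered by at most $s+1$ sets of diameter at most $\Delta$, then $d(p,Z)\le\kappa^2\Delta$ for all $p\in P$.
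\end{lemma}

\textbf{Stable committees.} The second subroutine does not use the metric. It is the construction of \citet{jiang}, stated in the form that we need.

\begin{lemma}\label{lem:stable}
Given $U\subseteq X$ and $\tau>0$, one can compute in deterministic polynomial time a set $Q=\Stable(U,\tau)\subseteq X$ with $|Q|\le60|U|/\tau$ such that, for every $y\in X$, at most $\tau$ points $x\in U$ satisfy $y\prec_xQ$.
\end{lemma}

For completeness, Appendix~\ref{app:review} proves both lemmas.

\subsection{The Density Filter}\label{sec:dense}

Each outlier can cost $\Spread$ one more round, and so double its output. We therefore run it only on representatives of dense regions. Densities cannot be measured without distances, so we use ranks in place of radii.

The procedure $\Dense(g)$ in Algorithm~\ref{alg} increases a rank threshold $r$. It selects a point $y$ once at least $g$ points have $y$, and no previously selected point, among their first $r$ choices. We call these points the \emph{group} of $y$. This is an expanding approvals rule \citep{aziz} in which a selected point goes on absorbing supporters, as in the greedy capture algorithm of \citet{chen}. The absorption gives part (c) of the next lemma: a heavy cluster never supports a representative that is far away from it.

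\begin{lemma}\label{lem:dense}
Let $g\le n$ and $P=\Dense(g)$.
\begin{itemize}
\item[(a)] The set $P$ is nonempty. The groups are disjoint and have at least $g$ points each.
\end{itemize}
Moreover, suppose that $o\in X$, $C\subseteq B(o,R)$ and $|C|\ge g$.
\begin{itemize}
\item[(b)] We have $d(o,P)\le4\kappa^2R$.
\item[(c)] Every $y\in P$ whose group meets $C$ satisfies $d(o,y)\le6\kappa^3R$.
\end{itemize}
\end{lemma}

\begin{algorithm}[t]
\caption{\algo}\label{alg}
\begin{algorithmic}[1]
\Require Rankings $(\prec_x)_{x\in X}$, number of clusters $k$, accuracy $\delta>0$
\State $L\gets\max\{2,\lfloor\delta\rfloor\}$, \ $\theta\gets\min\{1,\delta/2\}$, \ $S\gets\emptyset$
\For{$b\in\{1,L,L^2,\dots\}$ with $b<Ln$}
  \For{$i=0,1,\dots,\lceil k/4\rceil$}
    \State $g\gets2^ib$, \ $P\gets\Dense(g)$
    \State $Z\gets\Spread(P,k-2i)$
    \State For each $c\in Z$, let $U_c$ be the $(4i+1)g$ points of its cell that $c$ ranks last (the whole cell if it is smaller)
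    \State $U\gets\bigcup_{c\in Z}U_c$, \ $Q\gets\Stable(U,\theta b\,2^{-i/2})$
    \State $S\gets S\cup Z\cup Q$
  \EndFor
\EndFor
\State \Return $S$
\Statex\hrulefill
\Procedure{Dense}{$g$}
\State \textbf{if} $g>n$ \textbf{then} \Return a set consisting of one arbitrary point
\State $P\gets\emptyset$
\For{$r=1,\dots,n$}
  \While{some $y$ lies in $\Top_r(x)$ for at least $g$ points $x$ with $\Top_r(x)\cap P=\emptyset$}
    \State Add $y$ to $P$
  \EndWhile
\EndFor
\State \Return $P$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Clustering with an Unknown Number of Outliers}\label{sec:algo}

Algorithm~\ref{alg} gives \algo in full. Note that $k-2i\ge0$ in every iteration, because $k\ge2$. To understand the algorithm, fix an optimal solution $O$ and a radius $R$. Call a point an \emph{outlier} if it is farther than $R$ from $O$. The other points form $k$ clusters of radius $R$, and we call a cluster \emph{heavy} if it has at least $g$ points and \emph{light} otherwise. The outer loop guesses the number of outliers up to a factor $L$. The algorithm never needs to guess $R$.

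\textbf{Covering and then refining.} Each iteration has two phases. The first computes a set $Z$ that comes within $O(R)$ of every heavy cluster. A point that remains far from $Z$ is then an outlier or belongs to a light cluster. There are few such points, so they are ranked near the end of their cells and all lie in the small region $U$. The second phase computes a stable committee for $U$ only. After that, few points of $U$ prefer any given optimal center to our solution.

\textbf{Role of the index $i$.} Many light clusters force a larger region $U$, and hence a larger committee. However, a cluster with fewer than $g/2$ points supplies less than half of a group, so light clusters also reduce the number of rounds that $\Spread$ needs. The inner loop balances these effects. Increasing $i$ by one doubles $g$ and divides the bound on $|Z|$ by four. The sizes therefore decay geometrically in $i$, and no polynomial factor in $k$ appears.

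\subsection{Theoretical Analysis}\label{sec:theory}

We start with exact comparisons. All proofs are given in full in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:exact}
\algo runs in deterministic polynomial time. For an absolute constant $C_0$, its output satisfies
\begin{equation}\label{eq:size}
|S|\le C_0\,2^k\left(1+\frac{\log(n/2^k)}{\log(1+\delta)}\right).
\end{equation}
If comparisons are exact, then simultaneously for all $z\ge1$,
\[
\phi_z(S)^z\le\big(1+12z^2\,17^z\,\delta\big)\,\OPT_z^z .
\]
If in addition $\delta\le1/5$, then $S$ has distortion at most $18$ for every monotone symmetric norm.
\end{theorem}

\textbf{Remark.} For fixed $k$ and $\delta$, the bound \eqref{eq:size} is $O(\log n)$, which rules out the conjectured lower bound $(\log n)^k$. It is consistent with the lower bound $(2^{\log^*n})^{k-1}$ of \citet{burkhardt}, which for fixed $k$ is $o(\log n)$.

The algorithm does not take $\kappa$ as an input, and it needs no change for misspecified comparisons.

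\begin{theorem}\label{thm:biased}
Under Assumption~\ref{asm}, the output of \algo satisfies \eqref{eq:size} and, simultaneously for all $z\ge1$,
\[
\phi_z(S)^z\le\big(\kappa^z+12z^2(17\kappa^7)^z\,\delta\big)\,\OPT_z^z .
\]
\end{theorem}

\textbf{Remark.} For fixed $\kappa$ and $z$, no deterministic algorithm with $o(n)$ centers can improve the term $\kappa^z$. Give it any rankings in which each point ranks itself first, and let $S$ be its output. Put distance $1$ between distinct points outside $S$, and distance $\kappa$ between all other distinct points. Then Assumption~\ref{asm} holds, $\phi_z(S)^z=\kappa^z(n-|S|)$, and $\OPT_z^z\le n+\kappa^z|S|$.

\textbf{Setting $\delta$.} Let $C_z=12z^217^z$. To obtain distortion $\alpha$ from exact comparisons, take $\delta=(\alpha^z-1)/C_z$. By concavity of the logarithm,
\begin{equation}\label{eq:delta}
\log(1+\delta)\ge\frac{\log(1+C_z\delta)}{C_z}=\frac{z\log\alpha}{C_z}.
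\end{equation}

\begin{proof}[Proof Sketch]
Take $\kappa=1$, fix a radius $R$, and let $t$ be the number of outliers. Consider the smallest $b>t$, and the smallest $i$ for which at most $4i$ clusters are light. By minimality of $i$ and Lemma~\ref{lem:dense}, the set $P$ is covered by $k-2i+1$ sets of diameter $12R$. Hence $Z$ is within $16R$ of every heavy optimal center, and all points farther than $17R$ from $S$ lie in $U$. Suppose $J$ optimal centers are at distance at least $17R$ from $S$. They are all light, so $J\le4i$. The committee then ensures that each optimal center is preferred to $S$ by at most $\delta2^{-J/8}t$ of the far points. We integrate this bound over $R$, and the factor $2^{-J/8}$ makes the sum over optimal centers converge.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

For fixed $\alpha$, \citet[Theorems~5.1 and~5.3]{burkhardt} proved lower bounds of $\Omega(2^k)$ and $\Omega(2^k\log n)$. We use their idea of hiding a path in a binary tree. At the leaves we attach gadgets that give the right dependence on $\alpha$, including as $\alpha\to1$.

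\begin{theorem}\label{thm:lower}
Let $z\ge1$, $\alpha>1$ and $n\ge2^k\max\{2,(\alpha-1)^{-3}\}$. Suppose a randomized algorithm always returns at most $\beta$ centers, and has distortion at most $\alpha$ with probability at least $1/2$ on every $n$-point instance with exact comparisons. Then, for an absolute constant $c_0>0$,
\[
\beta\ge c_0\,2^k\left(1+\frac{\log(n/2^k)}{z\log\alpha}\right).
\]
\end{theorem}

Theorem~\ref{thm:exact}, inequality \eqref{eq:delta} and Theorem~\ref{thm:lower} together give the characterization.

\begin{corollary}\label{cor:main}
Fix $z\ge1$. For all $k\ge2$, $\alpha>1$ and $n\ge2^k\max\{2,(\alpha-1)^{-3}\}$, the smallest number of centers with which distortion $\alpha$ can be achieved from exact rankings is
\[
\Theta\big(2^k(1+\log_\alpha(n/2^k))\big),
\]
for both deterministic and randomized algorithms. The implied constants depend only on $z$.
\end{corollary}

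\subsection{Comparison with Ring Sampling \citep{burkhardt}}\label{sec:compare}

The algorithm of \citet{burkhardt} imitates $k$-means++ seeding. It splits each current cell into about $\log n$ rings by rank. It cannot tell which ring carries the cost, so it samples from all of them. The number of centers is thus multiplied by at least $\log n$ in each of $k-1$ rounds. In effect, the algorithm guesses a separate size for every optimal cluster.

Our analysis fixes one radius at a time. At a fixed radius, the only quantity that has to be guessed on a scale of $n$ is the number of outliers, and this number is shared by all clusters. Different radii may need different guesses, but the corresponding sets of centers are built independently, so their sizes add. The stable committees account for the improvement from a constant factor to $1+\varepsilon$. A point that does not prefer its optimal center to $S$ incurs no excess cost at all.

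\section{Conclusion}

We determined, up to constant factors, how many centers are needed to approximate $k$-median and $k$-means from rankings alone. The answer is exponential in $k$ but only logarithmic in $n$, and randomization does not change its order. Our algorithm uses the rankings of the centers themselves. It remains open whether the same bound holds when centers must be chosen from a separate set of facilities that report no rankings.

\appendix

\section{Review of the Two Subroutines}\label{app:review}

\subsection{Proof of Lemma~\ref{lem:spread}}

Each round adds only points of $P$ and at most doubles $|Z|$. Suppose some $p\in P$ has $d(p,Z)>\kappa^2\Delta$ at the end, and hence at the start of every round. In a given round, let $p$ lie in the cell of $c$, and let $q$ be the point that $c$ selects. Since $p\preceq_cq$, and $c$ is the member of $Z$ that $q$ prefers most,
\[
\kappa^2\Delta<d(c,p)\le\kappa\,d(c,q)\le\kappa^2d(q,Z).
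\]
So $q$ belongs to a covering set that $Z$ has not met before. The initial point also meets a covering set. After $s$ rounds $Z$ therefore meets all of them, which gives $d(p,Z)\le\Delta$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

We follow \citet{cheng} and \citet{jiang}.

\textbf{A lottery.} Fix a nonempty $V\subseteq X$ and an integer $s\ge1$. Let $f(Q,y)$ be the fraction of $x\in V$ with $y\prec_xQ$. We claim that there is a distribution $\Lambda$ over nonempty sets of at most $s$ points such that
\begin{equation}\label{eq:lottery}
\mathbb{E}_{Q\sim\Lambda}\,f(Q,y)\le2/s\qquad\text{for all }y\in X.
\end{equation}
If $s\ge n$, take $Q=X$. Otherwise let $\mu$ be any distribution on $X$, and draw $y$ and the $s$ members of $Q$ independently from $\mu$. By symmetry, a given $x$ strictly prefers $y$ to the other $s$ draws with probability at most $1/(s+1)$. So some $Q$ has $\mathbb{E}_{y\sim\mu}f(Q,y)\le1/(s+1)$, and the minimax theorem gives \eqref{eq:lottery}.

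This step is constructive. If a part $Q_0$ of $Q$ is fixed and $r$ draws remain, the conditional expectation of $f$ is
\[
\frac1{|V|}\sum_{x\in V}\ \sum_{y:\,y\prec_xQ_0}\mu(y)\,\mu(\{y':y\prec_xy'\})^r .
\]
The method of conditional expectations therefore finds the response $Q$ in polynomial time. Now update $\mu$ by multiplicative weights for $O(s^2\log n)$ rounds, so that its average regret is at most $1/s$ \citep{freund}. The uniform distribution over the responses satisfies \eqref{eq:lottery}.

\textbf{Serving half of the points.} Let $Q(x)$ be the member of $Q$ that $x$ prefers most. Let $a_x$ be the first point in the ranking of $x$ with $\Pr_{Q\sim\Lambda}[Q(x)\preceq_xa_x]\ge1/2$. If $y\prec_xa_x$, then $\Pr_{Q\sim\Lambda}[y\prec_xQ]>1/2$. By \eqref{eq:lottery}, each $y$ thus satisfies $y\prec_xa_x$ for at most $4|V|/s$ points $x\in V$. By averaging, some $Q$ in the support of $\Lambda$ has $Q(x)\preceq_xa_x$ for at least half of the points $x\in V$. Call these points \emph{served}. For every $y$, at most $4|V|/s$ served points have $y\prec_xQ$.

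\textbf{Iteration.} Let $V_0=U$ and $\tau_j=(\tau/3)(2/3)^j$. At step $j\ge0$, stop if $|V_j|\le\tau_j$. Otherwise apply the construction to $V_j$ with $s_j=\lceil4|V_j|/\tau_j\rceil\le5|V_j|/\tau_j$, and let $V_{j+1}$ be the set of unserved points. Output the union $Q$ of the chosen sets. Since $|V_j|\le2^{-j}|U|$, there are $O(\log n)$ steps, and
\[
|Q|\le\frac{15|U|}{\tau}\sum_{j\ge0}(3/4)^j=\frac{60|U|}{\tau}.
\]
Fix $y$. Among the points served at step $j$, or left over when we stop at step $j$, at most $\tau_j$ have $y\prec_xQ$. The total is at most $\sum_j\tau_j=\tau$. \qed

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dense}}

If $P$ is still empty when $r=n$, then any $y$ can be added, so $P$ is nonempty. Once $x$ joins a group, $\Top_r(x)$ meets $P$ for the rest of the procedure, so $x$ joins no other group. This proves (a).

Let $r^*=|B(o,(\kappa+1)R)|$. We claim that every $x\in C$ satisfies
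\begin{equation}\label{eq:rank}
o\in\Top_{r^*}(x)\subseteq B(x,3\kappa^2R).
\end{equation}
Any $y\preceq_xo$ has $d(x,y)\le\kappa R$, so it lies in $B(o,(\kappa+1)R)$. There are at most $r^*$ such points, which gives the first part. Next, one of the $r^*$ points of that ball, say $y'$, has position at least $r^*$ in the ranking of $x$. Every $y\in\Top_{r^*}(x)$ then has $d(x,y)\le\kappa\,d(x,y')\le\kappa(\kappa+2)R\le3\kappa^2R$, which gives the second part.

At the end of round $r^*$, some $x\in C$ has a point $p_0\in P$ in $\Top_{r^*}(x)$. Otherwise $o$ could still be added, by \eqref{eq:rank} and $|C|\ge g$. Hence $d(o,p_0)\le R+3\kappa^2R\le4\kappa^2R$, which proves (b).

Finally, suppose the group of $y$ contains a point $x\in C$. If $y$ was added in a round $r\le r^*$, then $d(x,y)\le3\kappa^2R$ by \eqref{eq:rank}. If it was added in a round $r>r^*$, then $y\in\Top_r(x)$ and $p_0\notin\Top_r(x)$. So $y\prec_xp_0$, and $d(x,y)\le\kappa\,d(x,p_0)\le5\kappa^3R$. In both cases $d(o,y)\le6\kappa^3R$, which proves (c). \qed

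\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:biased}}

We prove Theorem~\ref{thm:biased} first and then specialize to $\kappa=1$. The running time is polynomial, because there are $O(k\log n)$ iterations and each takes polynomial time.

\textbf{Number of centers.} In iteration $(b,i)$ we have $|Z|\le2^{k-2i}$ and $|Z|\le|P|\le\max\{1,n/g\}$. Also, $|U|\le\min\{n,(4i+1)2^{k-i}b\}$. By Lemma~\ref{lem:stable} and $\theta\le1$,
\begin{equation}\label{eq:iter}
|Z|+|Q|\le1+\frac{61}{\theta}(4i+1)\,2^{i/2}\min\{2^{k-i},\,n/b\}.
\end{equation}
Write $\nu=n/2^k\ge2$. At most $1+\log_L\nu$ values of $b$ satisfy $b\le\nu$. For each of them, the sum of \eqref{eq:iter} over $i$ is $O(2^k/\theta)$.

There are at most $k+2$ other values of $b$. Index them in increasing order by $j=0,1,\dots$, so that $n/b\le2^{k-j}$. The minimum in \eqref{eq:iter} is then at most $2^{k-3i/4-j/4}$. These values of $b$ contribute at most
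\[
O(k^2)+\frac{61\cdot2^k}{\theta}\sum_{i,j\ge0}(4i+1)2^{-i/4-j/4}=O(2^k/\theta).
\]
Thus $|S|=O(2^k\theta^{-1}(1+\log_L\nu))$. If $\delta\le2$, then $\theta^{-1}=2/\delta\le2/\log(1+\delta)$ and $1+\log_L\nu\le2\log_2\nu$. If $\delta>2$, then $\theta=1$ and $1+\delta\le L^2$. In both cases \eqref{eq:size} follows.

\textbf{Cost.} Fix any $O\subseteq X$ with $|O|=k$, and assign each point to a nearest member of $O$. Let $\gamma=17\kappa^7$ and $D(x)=d(x,S)$. For $u>0$, define
\[
T(u)=|\{x\in X:\gamma\,d(x,O)>u\}|,\qquad J(u)=|\{o\in O:D(o)\ge u\}|.
\]
The main step is the following lemma, which we prove in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
For all $u>0$ and $y\in X$,
\[
|\{x\in X: D(x)>u\text{ and }y\prec_xS\}|\le\delta\,2^{-J(u)/8}\,T(u).
\]
\end{lemma}

Order $O=\{o_1,\dots,o_k\}$ so that $\rho_j=D(o_j)$ is nonincreasing in $j$. Let $E_j$ be the set of points $x$ assigned to $o_j$ with $D(x)>\kappa\,d(x,o_j)$. By Assumption~\ref{asm}, every $x\in E_j$ has $o_j\prec_xS$. Put
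\[
\Phi=\int_0^\infty zu^{z-1}T(u)\,du=\gamma^z\phi_z(O)^z.
\]
We apply Lemma~\ref{lem:key} with $y=o_j$, and use that $J(u)\ge j$ for $u\le\rho_j$. This gives
\begin{align*}
\sum_{x\in E_j}D(x)^z&=\int_0^\infty zu^{z-1}\,|\{x\in E_j:D(x)>u\}|\,du\le\delta\,\Phi,\\
\sum_{x\in E_j}\min\{D(x),\rho_j\}^z&=\int_0^{\rho_j}zu^{z-1}\,|\{x\in E_j:D(x)>u\}|\,du\le\delta\,2^{-j/8}\,\Phi.
\end{align*}
For $x\in E_j$, the triangle inequality gives $0<D(x)-\kappa\,d(x,O)\le\min\{D(x),\rho_j\}$. By the mean value theorem and H\"older's inequality,
\begin{align*}
\sum_{x\in E_j}\big(D(x)^z-\kappa^zd(x,O)^z\big)
&\le z\sum_{x\in E_j}D(x)^{z-1}\min\{D(x),\rho_j\}\\
&\le z\,(\delta\Phi)^{1-1/z}\,(\delta2^{-j/8}\Phi)^{1/z}
= z\,\delta\,\Phi\,2^{-j/(8z)}.
\end{align*}
Points outside $\bigcup_jE_j$ satisfy $D(x)\le\kappa\,d(x,O)$. Since $\sum_{j\ge1}2^{-j/(8z)}\le8z/\log2\le12z$, we obtain
\[
\phi_z(S)^z\le\big(\kappa^z+12z^2\gamma^z\delta\big)\,\phi_z(O)^z .
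\]
Taking $O$ to be optimal proves Theorem~\ref{thm:biased}. Setting $\kappa=1$ gives the bound on $\phi_z$ in Theorem~\ref{thm:exact}.

\textbf{Symmetric norms.} Let $\kappa=1$, $\delta\le1/5$ and $e(x)=\max\{D(x)-d(x,O),0\}$. Suppose $e(x)>u$ and $x$ is assigned to $o$. Then $D(x)>u$, $D(o)>u$ and $o\prec_xS$. There are at most $J(u)$ such centers $o$, so Lemma~\ref{lem:key} gives
\[
|\{x:e(x)>u\}|\le J(u)\,2^{-J(u)/8}\,\delta\,T(u)\le5\delta\,T(u)\le T(u)
\]
for every $u>0$. After sorting both vectors, $(e(x))_x$ is therefore coordinatewise at most $(17\,d(x,O))_x$. For every monotone symmetric norm it follows that $\|D\|\le\|d(\cdot,O)\|+\|e\|\le18\,\|d(\cdot,O)\|$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $R=u/\gamma$, so that $t=T(u)$ is the number of points with $d(x,O)>R$. For $o\in O$, let $C_o$ be the set of points assigned to $o$ that lie within distance $R$ of it. These clusters are disjoint and nonempty, and they contain all but $t$ points. Let $N(w)=|\{o\in O:|C_o|<w\}|$.

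\textbf{Choosing the iteration.} Let $b$ be the smallest element of $\{1,L,L^2,\dots\}$ with $b>t$. Then $b=1$ if $t=0$, and $b\le Lt<Ln$ otherwise. Let $i\ge0$ be the smallest integer with $N(2^ib)\le4i$. Since $N(w)\le k$ for all $w$, we have $i\le\lceil k/4\rceil$. So the algorithm executes iteration $(b,i)$. Let $g,P,Z,U,Q$ be as in that iteration.

Call $o$ \emph{heavy} if $|C_o|\ge g$, and \emph{light} otherwise. Let $F$ be the set of points that lie in no heavy cluster. Since $t<g$ and at most $4i$ centers are light,
\begin{equation}\label{eq:F}
|F|=t+\sum_{o\text{ light}}|C_o|<(4i+1)g.
\end{equation}

\textbf{Covering $P$.} We claim that $P$ is covered by at most $k-2i+1$ sets of diameter at most $12\kappa^3R$. This is clear if $g>n$, since then $|P|=1$ and $k-2i\ge0$.

Suppose $g\le n$. Take the balls $B(o,6\kappa^3R)$ around the $k-N(g)$ heavy centers, and a singleton for each remaining point of $P$. By Lemma~\ref{lem:dense}(c), the group of each remaining point is contained in $F$. By Lemma~\ref{lem:dense}(a), there are at most $|F|/g$ such points. So the number $K$ of sets satisfies
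\[
K\le k-N(g)+|F|/g.
\]
If $i=0$, then \eqref{eq:F} gives $K<k+1$. If $i\ge1$, then $t<b\le g/2$, and the minimality of $i$ gives $N(g/2)\ge4i-3$. Each of these $N(g/2)$ clusters has fewer than $g/2$ points, and every other light cluster has fewer than $g$. Therefore
\[
\frac{|F|}{g}<\frac12+N(g)-\frac{N(g/2)}2\le N(g)-2i+2,
\]
and $K<k-2i+2$. Since $K$ is an integer, the claim holds in both cases.

\textbf{Heavy centers are close to $Z$.} By the claim, Lemma~\ref{lem:spread} and Lemma~\ref{lem:dense}(b), every heavy center $o$ satisfies
\begin{equation}\label{eq:heavy}
d(o,Z)\le4\kappa^2R+12\kappa^5R\le16\kappa^5R<u.
\end{equation}
(If $g>n$, there are no heavy centers.) Since $Z\subseteq S$, all centers counted by $J(u)$ are light. Hence $J(u)\le4i$.

\textbf{Far points lie in $U$.} By \eqref{eq:heavy}, a point outside $F$ is within $17\kappa^5R$ of $Z$. By Assumption~\ref{asm}, it is within $17\kappa^6R$ of the member of $Z$ whose cell contains it. Now suppose $D(x)>u$, and let $x$ lie in the cell of $c\in Z$. Every $x'$ in this cell with $x\preceq_cx'$ has
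\[
d(c,x')\ge d(c,x)/\kappa>u/\kappa=17\kappa^6R,
\]
so $x'\in F$. In particular, $x\in F$. By \eqref{eq:F}, $x$ is among the $(4i+1)g$ points of the cell that $c$ ranks last, so $x\in U$.

\textbf{Applying the committee.} If $t=0$, then $b=1$. Since $N(1)=0$, we get $i=0$ and $F=\emptyset$. No point has $D(x)>u$ in this case, and the lemma holds.

Suppose $t\ge1$. Every point counted in the lemma lies in $U$ and satisfies $y\prec_xQ$, because $Q\subseteq S$. By Lemma~\ref{lem:stable}, the number of such points is at most
\[
\theta b\,2^{-i/2}\le\theta L\,t\,2^{-J(u)/8}\le\delta\,2^{-J(u)/8}\,T(u),
\]
where the last step uses $\theta L\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Hierarchical instances.} Let $\mathcal{L}$ be a laminar family on $X$ that contains $X$ and all singletons. Each $x$ ranks the points $y$ by the size of the smallest member of $\mathcal L$ that contains both $x$ and $y$, with ties broken in a fixed way. Given a partition of $X$ into members of $\mathcal L$, set the distance to $0$ within a part and to $1$ between parts. The rankings are exact for every such partition, so the distribution of the algorithm's output $S$ does not depend on the partition. The quantity $\phi_z(S)^z$ is the number of points whose part is disjoint from $S$.

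These distances form a pseudometric. To obtain a metric, replace the zero distances between distinct points by a small $\eta>0$. The rankings stay exact. Every failure exhibited below is a strict inequality $\phi_z(S)>\alpha\,\OPT_z$, and there are finitely many sets and partitions, so all failures persist for small enough $\eta$.

\textbf{The bound $\Omega(2^k)$.} This is the argument of \citet{burkhardt}. Distribute the points over the leaves of a complete binary tree of depth $k-1$, leaving no leaf empty. Let $\mathcal L$ consist of the singletons and the point sets of all subtrees. Choose a leaf uniformly at random. Partition $X$ into this leaf and the $k-1$ subtrees that hang off its path to the root. Then $\OPT_z=0$, so the algorithm succeeds only if $S$ meets the chosen leaf. This has probability at most $\beta/2^{k-1}$. Therefore
\begin{equation}\label{eq:basic}
\beta\ge2^{k-2}.
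\end{equation}

\textbf{Parameters.} Let $a=\alpha^z$, $\varepsilon=a-1\ge\alpha-1$ and $\nu=n/2^k$. Define
\[
A=\lceil2a\rceil\ge3,\qquad M=\max\Big\{1,\Big\lfloor\frac1{4\varepsilon}\Big\rfloor\Big\},\qquad h=\Big\lfloor\frac{\log\nu}{6\log A}\Big\rfloor .
\]
The hypothesis on $n$ gives $M^3\le\nu$, and hence $M^2A^{2h}\le\nu$. We also have
\begin{equation}\label{eq:MA}
\frac{M}{\log A}\ge\frac1{16\log a}.
\end{equation}
For $a\ge2$ this follows from $A\le a^3$. For $a<2$ it follows from $A\le4$, $M\ge1/(8\varepsilon)$ and $\log a\ge\varepsilon\log2$.

Suppose first that $h=0$, that is, $\nu<A^6$. If $M\ge2$, then $\varepsilon\le1/8$ and $A=3$, so $M^3\le\nu<3^6$. Thus $M\le8$ in any case, and \eqref{eq:MA} gives $\log\nu/\log a\le96M\le768$. The theorem then follows from \eqref{eq:basic}.

From now on let $h\ge1$. By \eqref{eq:MA},
\[
hM\ge\max\Big\{1,\frac{\log\nu}{192\,z\log\alpha}\Big\},
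\]
so it suffices to show that $\beta>2^{k-5}hM$.

\textbf{The gadget.} A gadget consists of a nonempty \emph{core} and \emph{blocks} $B_1,\dots,B_h$. Block $B_j$ is divided into $M$ \emph{classes} of $w_j=2hMA^{j-1}$ points each. With a core of one point, the size of the gadget is
\[
1+2hM^2\,\frac{A^h-1}{A-1}\le hM^2A^h\le M^2A^{2h}\le\nu .
\]
We can therefore place one gadget at each leaf of a complete binary tree of depth $k-2$, and add all remaining points to the cores. The family $\mathcal L$ consists of the singletons, the point sets of all subtrees, the classes, and, in each gadget, the sets
\[
G_j=\text{core}\cup B_{j+1}\cup\dots\cup B_h,\qquad0\le j\le h.
\]
This family is laminar.

\textbf{The hidden class.} Choose one of the $2^{k-2}hM$ classes uniformly at random. Call its gadget \emph{active}, and let $B_j$ be its block. The partition has $k$ main parts: the chosen class, the set $G_j$ of the active gadget, and the $k-2$ subtrees that hang off the path to the active gadget. Every other point forms a singleton part. These are the points of $B_1\cup\dots\cup B_j$ outside the chosen class. Their number $W$ satisfies
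\[
\OPT_z^z\le W\le(M-1)w_j+\frac{Mw_j}{A-1}.
\]
If $M=1$, then $W\le w_j/(2\varepsilon+1)$. If $M\ge2$, then $W\le\frac32Mw_j$ and $\varepsilon M\le\frac14$. In both cases $\varepsilon W<w_j/2$.

Suppose $\beta\le2^{k-5}hM$. The output $S$ is independent of the chosen class, so it meets that class with probability at most $1/8$. The expected number of points of $S$ in the active gadget is at most $hM/8$. By Markov's inequality, this number exceeds $hM$ with probability at most $1/8$. If neither event occurs, then, since $hM\le w_j/2$,
\[
\phi_z(S)^z\ge W+w_j-hM\ge W+\frac{w_j}2>(1+\varepsilon)W\ge\alpha^z\,\OPT_z^z .
\]
So the algorithm succeeds with probability at most $1/4$ on a random instance, and hence on some fixed instance. This contradicts the hypothesis of the theorem. \qed

\end{document}
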